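# The Exact Regret Exponent of Beta-Bernoulli Thompson Sampling on Two-State Markov Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Thompson sampling with beta posteriors has been proposed for dynamic spectrum access on Markovian channels, although its update treats sensing results as independent. We determine the asymptotic cost of this mismatch for a single user on fixed, independent, stationary two-state channels with positive transition probabilities and distinct idle probabilities. If the busy-to-idle probability of the best channel exceeds the idle probability of the second best, the regret is logarithmic, with the same constant as for memoryless channels. If it is smaller, the regret over $T$ slots is $T^{1-\alpha+o(1)}$ for an explicit $\alpha\in(0,1)$. Any positive correlation allows exponents arbitrarily close to one. The lower bound also holds for the change detection algorithm of Ye, Wang and Wang with their theoretical thresholds, provided that the windows grow faster than $\ln T$ and the suboptimal channels are memoryless. Finally, we characterize the posterior temperings that restore logarithmic regret. For a positively correlated best channel, the usual effective sample size correction works against all competing channels if and only if that channel is idle at most half of the time.**

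***Index Terms*—Dynamic spectrum access, large deviations, Markov channel, restless bandit, Thompson sampling.**

## I. Introduction

In dynamic spectrum access, a secondary user (SU) senses one of several licensed channels per slot and transmits if it is idle. Primary traffic comes in bursts, so channels are commonly modeled as two-state Markov chains. These chains are *restless*: they keep moving while the SU senses elsewhere.

Ye, Wang and Wang [1] propose Thompson sampling with change detection (TSCD) and apply the same beta update to Bernoulli and Markovian channels. Their regret analysis relies on results for independent observations, and their simulations show similar behavior in both models. This raises the question of how far the guarantees of Thompson sampling (TS) extend to channels with memory.

We answer this question for a single SU in a stationary segment. The difficulty is that an early busy burst on the best channel is counted as many independent failures. A burst of order $\ln T$ slots can exclude that channel for the whole horizon, and its probability can be much larger than $1/T$. Under the assumptions of Section III, our contributions are as follows.

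- For every suboptimal channel, we find the almost sure growth of its sensing count, its tail exponent, and the growth exponent of its expectation. Correlations may have either sign.
- We show that the regret is polynomial exactly when the busy-to-idle probability of the best channel is below the idle probability of the second best. Even then, almost every run has logarithmic regret in the limit.
- We show that the regret bound of [1] does not carry over to the Markovian model.
- We determine how strongly the posterior must be tempered to restore logarithmic regret.

Section II reviews earlier work and Section III gives the model. Section IV proves the main theorem. Section V derives the threshold and examines change detection and tempering. Section VI gives examples, and Section VII concludes.

## II. Related Work

For Bernoulli channels, TS attains the Lai–Robbins constant [2]–[4], and finer limit laws are studied in [5]. Our count of the slots in which good channels are underestimated adapts the odds argument of Agrawal and Goyal [4]. Tempered posteriors are analyzed for independent rewards in [6].

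For restless channels, logarithmic regret against the best fixed channel is obtained by sensing in regenerative cycles [7] or growing blocks [8], [9]. These designs control the effect of the sensing times on the law of the observations, whereas TS may switch in any slot. The TS algorithms in [10], [11] maintain a posterior over a correctly specified Markov model, so they differ from the algorithm of [1].

The closest work is that of Fan and Glynn [12]. They show that optimized bandit algorithms are fragile under misspecification. Their Corollary 4 gives the regret tail of KL-UCB when the successive rewards of each arm form a Markov chain. The form of our exponent, a sum of ratios of a rate function to a divergence, is theirs, as is the mechanism of early underestimation. We treat a randomized policy on restless channels, where the observed rewards need not form a Markov chain. One consequence is that negatively correlated channels contribute the same tail exponent as memoryless ones.

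Two technical ideas have precedents outside bandits. Replacing negative eigenvalues by zero appears in the Hoeffding bound of León and Perron [13]. Telescoping along slowly changing kernels is standard for adaptive Markov chain Monte Carlo [14].

## III. System Model

### A. Markovian Environment

There are $K\ge2$ independent channels. The state $s_k(t)$ of channel $k$ is $1$ when idle and $0$ when busy. Each $(s_k(t))_{t\ge0}$ is a stationary Markov chain whose transition matrix $\rho_k=(\rho_k^{ij})$ has positive entries. Its idle probability and correlation are

$$p_k=\frac{\rho_k^{01}}{\rho_k^{01}+\rho_k^{10}},\qquad \lambda_k=1-\rho_k^{01}-\rho_k^{10}.$$

We assume $p_1>\dots>p_K$. A channel with $\lambda_k=0$ is memoryless.

### B. Problem Formulation

Let $n_k(t)$ be the number of times channel $k$ is sensed in the first $t$ slots. Let $x_k(t)$ be the idle fraction of these observations, set to $p_k$ if there are none. Fix $\gamma\in(0,1]$. In slot $t$, the SU independently draws

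$$\theta_k(t)\sim\mathrm{Beta}\big(1+\gamma n_kx_k,\;1+\gamma n_k(1-x_k)\big),$$

using the statistics at time $t-1$, and senses $a_t=\arg\max_k\theta_k(t)$. The rule of [1] is $\gamma=1$. Smaller values temper the posterior.

As in [1], the regret and the successful transmission ratio are

$$R(T)=\sum_{k\ge2}(p_1-p_k)\,\mathbb E[n_k(T)],\qquad \mathrm{STR}=\frac1T\,\mathbb E\sum_{t=1}^Ts_{a_t}(t).$$

Let $\mathcal F_t$ be generated by all samples and all channel states, observed or not, through slot $t$. Put $q_k(t)=\mathbb P[a_t=k\mid\mathcal F_{t-1}]$ and $q_J(t)=\sum_{j\in J}q_j(t)$. Given $\mathcal F_{t-1}$, the action $a_t$ is independent of the state vector $s(t)$.

We write $d(x\|y)$ for the Bernoulli Kullback–Leibler divergence and $d_+(x\|y)=d(x\|y)\mathbf 1\{x<y\}$. The channels and $\gamma$ stay fixed as $T\to\infty$. Positive constants $c,C$ may depend on all fixed parameters and may change between lines.

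## IV. Thompson Sampling on Markov Channels

### A. Challenges

- **Adaptive sensing times.** Suppose a user senses a channel again immediately after a busy result, but waits a long time after an idle one. The observed idle fraction is then close to $\rho^{01}/(\rho^{01}+1-p)$, which is below $p$ when $\lambda>0$. Even consistency must therefore use a property of the policy.
- **Coupled observations.** Only one channel is sensed per slot, so the observations of different channels are dependent. Their deviation probabilities cannot simply be multiplied.

### B. Rate Function and Posterior Tails

Let $\rho_k^+=\rho_k$ if $\lambda_k>0$. Otherwise, let $\rho_k^+$ have both rows equal to $(1-p_k,p_k)$. Let $r_k(z)$ be the largest eigenvalue of $\rho_k^+\operatorname{diag}(1,z)$. For $x\in[0,1]$ and $0<y<p_k$, define

$$I_k(x)=\sup_{z>0}\{x\ln z-\ln r_k(z)\},\qquad \alpha_k(y)=\inf_{0\le x<y}\frac{I_k(x)}{d(x\|y)}.\tag{1}$$

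We omit the index $k$ in the next lemma.

*Lemma 1:* The function $I$ is continuous on $[0,1]$, with $I(p)=I'(p)=0$ and

$$I''(x)=\frac1{x(1-x)\sqrt{1+4\kappa x(1-x)}},\qquad \kappa=\frac{\max(\lambda,0)}{\rho^{01}\rho^{10}}.\tag{2}$$

The function $\alpha(\cdot)$ is positive, continuous and strictly decreasing. If $\lambda>0$, then $I(0)=-\ln\rho^{00}$. If $\lambda\le0$, then $\alpha(y)=d(0\|p)/d(0\|y)>1$.

*Proof:* First let $\lambda>0$. Then $r(z)$ is the larger root of

$$r^2-(\rho^{00}+\rho^{11}z)r+\lambda z=0.$$

Put $\Lambda(\phi)=\ln r(e^\phi)$. Implicit differentiation gives $\Lambda'(0)=p$ and $\Lambda''(0)=p(1-p)(1+\lambda)/(1-\lambda)$.

For $z=e^\phi$, let $v$ be a positive right eigenvector for $r(z)$, and define the tilted chain

$$\tilde\rho^{ij}=\rho^{ij}z^jv_j/(r(z)v_i).\tag{3}$$

Its function $\tilde\Lambda$ equals $\Lambda(\phi+\cdot)-\Lambda(\phi)$. Its idle probability is therefore $x=\Lambda'(\phi)$, and

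$$\Lambda''(\phi)=x(1-x)(1+\tilde\lambda)/(1-\tilde\lambda).$$

Tilting preserves $\rho^{00}\rho^{11}/(\rho^{01}\rho^{10})=1+\kappa$, so $\tilde\lambda/(1-\tilde\lambda)^2=\kappa x(1-x)$. Equivalently,

$$(1+\tilde\lambda)/(1-\tilde\lambda)=\sqrt{1+4\kappa x(1-x)}.\tag{4}$$

Also, $r(z)\to\rho^{00}$ as $z\to0$, and $r(z)/z\to\rho^{11}$ as $z\to\infty$. The claims about $I$ follow by Legendre duality.

If $\lambda\le0$, then $I=d(\cdot\|p)$. With $b=d(0\|p)/d(0\|y)>1$, the function $d(x\|p)-b\,d(x\|y)$ is concave in $x$, zero at $0$ and positive at $y$. Hence $\alpha(y)=b$.

In both cases, $1/\alpha(y)=\max_{0\le x\le y}d(x\|y)/I(x)$. This is finite, continuous and strictly increasing in $y<p$. ∎

*Lemma 2:* If $\theta\sim\mathrm{Beta}(1+Nx,1+N(1-x))$ with $N\ge0$ and $x\in[0,1]$, then for $0<y<1$,

$$\frac{1-y}{N+1}e^{-Nd_+(x\|y)}\le\mathbb P[\theta>y]\le(N+1)e^{-Nd_+(x\|y)}.$$

The symmetric bounds hold for the lower tail.

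*Proof:* The density is proportional to $g(u)=e^{-Nd(x\|u)}\le1$. We have $g(u)\ge(u/x)^N$ for $u<x$, and $g(u)\ge g(u_0)\big((1-u)/(1-u_0)\big)^N$ for $u>u_0\ge x$. Integration gives $1/(N+1)\le\int_0^1g\le1$ and

$$\int_y^1g\ge\frac{1-y}{N+1}e^{-Nd_+(x\|y)}.$$

Finally, $g\le e^{-Nd_+(x\|y)}$ on $[y,1]$. ∎

### C. Concentration Under Adaptive Sensing

The property of TS that we need is that its sensing probabilities change slowly on every sample path.

*Lemma 3:* For each $\delta>0$ there is a constant $C_\delta$ such that, for every set $J$ of channels and every $T$,

$$\sum_{t\le T}\sum_{j\in J}|q_j(t+1)-q_j(t)|\le\delta\sum_{t\le T}q_J(t)+C_\delta.$$

*Proof:* Suppose that a channel with posterior $\mathrm{Beta}(S,F)$ is found idle in slot $t$. In this proof, expectations are over fresh draws from the posteriors used in that slot. Let $\theta$ be the draw for this channel, and put $U=\theta(S+F)/S$. The new posterior has density $Z=U^\gamma/\mathbb EU^\gamma$ relative to the old one. Thus

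$$q_j(t+1)-q_j(t)=\mathbb E\big[(Z-1)\mathbf 1\{j\text{ has the largest draw}\}\big].$$

Since $|Z-1|\le\delta+\delta^{-3}(Z-1)^4$,

$$\sum_{j\in J}|q_j(t+1)-q_j(t)|\le\delta q_J(t)+\delta^{-3}\mathbb E(Z-1)^4.$$

Multiplying $\theta$ by an independent $\mathrm{Gamma}(S+F)$ variable gives a $\mathrm{Gamma}(S)$ variable $\Gamma$, and $U=\mathbb E[\Gamma/S\mid\theta]$. Jensen's inequality yields

$$\mathbb EU^2\le2,\qquad \mathbb E(U-1)^4\le(3S^2+6S)/S^4\le9/S^2.$$

Jensen's inequality under the probability measure with density $U$ gives $\mathbb EU^\gamma\ge(\mathbb EU^2)^{\gamma-1}\ge1/2$. As $|U^\gamma-1|\le|U-1|$, we obtain $\|Z-1\|_4\le4\|U-1\|_4$. Hence $\mathbb E(Z-1)^4\le C/S^2$.

Successive idle observations of one channel have $S=1,1+\gamma,1+2\gamma,\dots$, so these errors have a bounded sum. Busy observations are symmetric. ∎

The next lemma handles the coupling between channels. Let $P=\rho_1\otimes\dots\otimes\rho_K$ be the transition matrix of $s(t)$.

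*Lemma 4:* Let $f_k(s)=z_k^{s_k}/r_k(z_k)$ with $z_k>0$. For weights $c_k\ge0$, not all zero, the spectral radius of $P\operatorname{diag}(\sum_kc_kf_k)$ is at most $\sum_kc_k$.

*Proof:* We work in $L^2$ of the stationary law. Put $\chi_k=(s_k-p_k)/\sqrt{p_k(1-p_k)}$. The products $\chi_B=\prod_{k\in B}\chi_k$ form an orthonormal eigenbasis of $P$, with eigenvalues $\lambda_B=\prod_{k\in B}\lambda_k$. Obtain $Q$ from $P$ by replacing its negative eigenvalues by zero.

Let $F_k$ be multiplication by $f_k$, and put $F=\sum_kc_kF_k$. The positive matrix $PF$ is similar to $F^{1/2}PF^{1/2}$. Its spectral radius is its largest eigenvalue, which is at most

$$\|F^{1/2}QF^{1/2}\|=\|Q^{1/2}FQ^{1/2}\|\le\sum_kc_k\|Q^{1/2}F_kQ^{1/2}\|.$$

The operator $Q^{1/2}F_kQ^{1/2}$ preserves each plane spanned by $\chi_B$ and $\chi_B\chi_k$, where $k\notin B$. We bound its norm on such a plane.

- If $\lambda_B\ge0$, then $Q$ acts as $\lambda_B\rho_k^+$. By the definition of $r_k$, the norm is $\lambda_B\le1$.
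- If $\lambda_B<0\le\lambda_k$, then $Q$ vanishes.
- If both are negative, then $Q$ has rank one. The norm is
$$\lambda_B\lambda_k\,\mathbb E[f_k\chi_k^2]\le|\lambda_k|\,\frac{p_k+(1-p_k)z_k}{1-p_k+p_kz_k}.$$
Positivity of $\rho_k^{00}$ and $\rho_k^{11}$ gives $|\lambda_k|p_k\le1-p_k$ and $|\lambda_k|(1-p_k)\le p_k$, so this is at most one. ∎

*Lemma 5:* For each nonempty proper subset $J$ of the channels and each $\epsilon>0$, there is $C$ such that, for all real $u$,

$$\mathbb P\Big[\exists t\ge0:\ \sum_{j\in J}n_j(t)\big(I_j(x_j(t))-\epsilon\big)\ge u\Big]\le Ce^{-u}.$$

*Proof:* Fix $z_j>0$ for $j\in J$, and take $z_k=1$, hence $f_k=1$, outside $J$. For $q=(q_j)_{j\in J}$ with $q_j\ge0$ and $q_J\le1$, put

$$g_q=1-q_J+e^{-\epsilon}\sum_{j\in J}q_jf_j.$$

By Lemma 4, the Perron root $\mu_q$ of $P\operatorname{diag}(g_q)$ is at most $1-\eta q_J$, where $\eta=1-e^{-\epsilon}$. Let $v_q$ be the positive right eigenvector with entries summing to one. The root is simple, so $v_q$ is smooth in $q$. By compactness, each $\ln v_q(s)$ is bounded and Lipschitz in $q$. Let $C_1>0$ be a common Lipschitz constant for the $\ell^1$ norm.

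Define

$$W_t=\prod_{\tau\le t:\,a_\tau\in J}e^{-\epsilon}f_{a_\tau}(s(\tau)),\qquad M_t=W_t\prod_{\tau\le t}\frac{v_{q(\tau)}(s(\tau))}{\mu_{q(\tau)}v_{q(\tau)}(s(\tau-1))}.$$

Given $\mathcal F_{t-1}$ and $s(t)$, the mean of $W_t/W_{t-1}$ is $g_{q(t)}(s(t))$. The eigenvector equation therefore makes $M_t$ a positive martingale with $M_0=1$. Pairing each numerator with the following denominator gives

$$\ln\frac{M_t}{W_t}\ge\eta\sum_{\tau\le t}q_J(\tau)-C_1\sum_{\tau<t}\sum_{j\in J}|q_j(\tau+1)-q_j(\tau)|-C.$$

Lemma 3 with $\delta=\eta/C_1$ yields $W_t\le CM_t$. The maximal inequality for nonnegative martingales then gives $\mathbb P[\sup_t\ln W_t\ge u]\le Ce^{-u}$, where

$$\ln W_t=\sum_{j\in J}n_j(t)\big(x_j(t)\ln z_j-\ln r_j(z_j)-\epsilon\big).$$

Since $I_j$ is continuous on $[0,1]$, finitely many values of $z_j$ approximate the supremum in (1) uniformly within $\epsilon$. A union bound proves the lemma with $2\epsilon$ in place of $\epsilon$. ∎

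Taking $J=\{k\}$ gives, for every $h>0$,

$$\mathbb P\big[\exists t:\ n_k(t)\ge n,\ |x_k(t)-p_k|\ge h\big]\le Ce^{-cn}.\tag{5}$$

In particular, $x_k(t)\to p_k$ almost surely on the event $n_k(t)\to\infty$. By (5) and Lemma 2, for all $h,\beta>0$ there is $C_0$ such that the event

$$\mathcal G=\big\{|\theta_k(t)-p_k|<h\ \text{ for all }k\text{ and }t\le T\text{ with }n_k(t-1)\ge C_0\ln T\big\}\tag{6}$$

has probability at least $1-T^{-\beta}$ for large $T$.

### D. Regret Analysis

For $i\ge2$, define

$$A_i=\sum_{j<i}\alpha_j(p_i),\qquad \alpha=A_2=\inf_{0\le x<p_2}\frac{I_1(x)}{d(x\|p_2)}.$$

Lemma 1 gives $A_i\ge\alpha$.

*Theorem 1:* In the model of Section III, the following hold for every $i\ge2$ as $T\to\infty$.

(a) Almost surely, $n_i(T)\sim\ln T/(\gamma d(p_i\|p_1))$.

(b) $\mathbb P[n_i(T)\ge T/2]=T^{-A_i/\gamma+o(1)}$.

(c) If $A_i>\gamma$, then $\mathbb E[n_i(T)]\sim\ln T/(\gamma d(p_i\|p_1))$. Otherwise, $\mathbb E[n_i(T)]=T^{1-A_i/\gamma+o(1)}$. Consequently,

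$$R(T)=\begin{cases}\displaystyle\frac{1+o(1)}\gamma\sum_{k\ge2}\frac{p_1-p_k}{d(p_k\|p_1)}\,\ln T,&\alpha>\gamma,\\[3mm] T^{1-\alpha/\gamma+o(1)},&\alpha\le\gamma.\end{cases}\tag{7}$$

(d) The loss of throughput satisfies $T(p_1-\mathrm{STR})\sim R(T)$.

*Proof of Theorem 1:* Steps 1 and 2 bound the slots with underestimation and overestimation. Step 3 constructs runs in which the SU settles on channel $i$. Steps 4 and 5 deduce the claims.

**Step 1: Underestimation.** For $y\in(p_K,p_1)$, let $L(y)$ be the number of slots, over all time, in which every sample is at most $y$. Put $J=\{j:p_j>y\}$ and $A(y)=\sum_{j\in J}\alpha_j(y)$. We show that

$$\mathbb E[L(y)^\nu]<\infty\qquad\text{for }0<\nu<A(y)/\gamma.\tag{8}$$

Let $L_m$ count those slots that begin with exactly $m$ observations on $J$. During this period the posteriors on $J$ are fixed. Let $u_m$ be the probability that all their samples are at most $y$.

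Whenever all samples outside $J$ are at most $y$, the slot is counted with probability $u_m$. Otherwise a channel in $J$ is sensed and the period ends. Given the history at the start of the period, $L_m\ge l$ thus has probability at most $u_m^l$. The conditional mean of $L_m^\nu$ is therefore at most $Cu_m(1-u_m)^{-\nu}$.

There are at most $(m+1)^{2K}$ possible values of $(n_j,x_j)_{j\in J}$ in this period. Fix $y'\in(y,\min_{j\in J}p_j)$. For each possible value, choose $j^*\in J$ with $n_{j^*}\ge m/K$.

If $x_{j^*}\ge y'$, Lemma 2 gives $u_m\le(m+1)e^{-cm}$ and $1-u_m\ge c/(m+1)$. The contribution of this value to $\mathbb EL_m^\nu$ is exponentially small in $m$.

If $x_{j^*}<y'$, put $\Sigma=\sum_{j\in J}n_jI_j(x_j)$. Then $\Sigma\ge cm$, and (1) gives

$$\Sigma\ge A(y)\min_{j\in J}n_jd_+(x_j\|y).$$

By Lemma 2, $1-u_m\ge c(m+1)^{-1}e^{-\gamma\Sigma/A(y)}$. By Lemma 5, this value is ever reached with probability at most $Ce^{-\Sigma+\epsilon m}$. Its contribution is at most

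$$C(m+1)^\nu\exp\big(-(1-\nu\gamma/A(y))\Sigma+\epsilon m\big),$$

which is exponentially small when $\epsilon$ is small enough.

Hence $\mathbb EL_m^\nu\le Ce^{-cm}$. This gives (8), by Minkowski's inequality for $\nu\ge1$ and by subadditivity for $\nu<1$. In particular, $L(y)$ is almost surely finite.

**Step 2: Overestimation.** For $y\in(p_i,1)$, let $H(T,y)$ count the slots $t\le T$ with $a_t=i$ and $\theta_i(t)>y$. For each $b>1/(\gamma d(p_i\|y))$, there is an integrable variable $Y$ such that

$$H(T,y)\le b\ln T+Y\qquad\text{for all }T.\tag{9}$$

To see this, choose $h\in(0,y-p_i)$ with $b\gamma d(p_i+h\|y)>1$. At most $b\ln T+1$ counted slots have $n_i(t-1)\le b\ln t$. By (5), the number of slots with $a_t=i$ and $x_i(t-1)>p_i+h$ has finite mean. By Lemma 2, the probability that slot $t$ is counted and is of neither kind is at most

$$\sup_{N\ge b\gamma\ln t}(N+1)e^{-Nd(p_i+h\|y)},$$

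which is summable in $t$.

**Step 3: Settling on channel $i$.** We show that, for each $\epsilon\in(0,1)$, there are $c,C$ such that, for large $T$,

$$\mathbb P\big[n_k(T)\le C\ln T\text{ for all }k\ne i\big]\ge cT^{-(1+\epsilon)(A_i+\epsilon)/\gamma-\epsilon}.\tag{10}$$

*Parameters.* Let $J^+=\{j<i:\lambda_j>0\}$ and $J^-=\{j<i:\lambda_j\le0\}$. Put $b_i=p_i$ and $p_{K+1}=0$. By Lemma 1 and continuity, we can choose $y\in(p_{i+1},p_i)$, distinct $b_j\in(0,y)$ for $j\in J^+$, and $h\in(0,y-p_{i+1})$ with two properties.

First, the intervals $[b_j-2h,b_j+2h]$, $j\in J^+\cup\{i\}$, are disjoint subsets of $(0,1)\setminus\{y\}$. Second, $\sum_{j<i}G_j/D_j\le A_i+\epsilon$, where

$$\begin{aligned}G_j&=I_j(b_j)+h|I_j'(b_j)|,& D_j&=d(b_j+h\|y)&&(j\in J^+),\\ G_j&=d(0\|p_j)+h,& D_j&=d(0\|y)&&(j\in J^-).\end{aligned}$$

Set $m_j=\lceil(1+\epsilon)\ln T/(\gamma D_j)\rceil$ for $j<i$. Set $m_i=\lceil C_0\ln T\rceil$, with $C_0$ taken from (6) for this $h$ and $\beta=2+2(A_i+1)/\gamma$. Let $\bar m=\sum_{j\le i}m_j$. Then choose, in order:

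- an integer $l\ge1$ with $1-p_j-|\lambda_j|^l\ge e^{-G_j}$ for all $j\in J^-$;
- a constant $\delta\in(0,1)$ with $(1-\delta)^{(K+l)\bar m}\ge T^{-\epsilon}$ for large $T$;
- an integer $m\ge1$ such that a $\mathrm{Beta}(1,1+\gamma m)$ sample exceeds $\min\{y,\min_j(b_j-2h)\}$ with probability at most $\delta$.

*First phase.* Consider the following deterministic schedule. Every channel is first sensed $m$ times. Then each $j\in J^+\cup\{i\}$ is sensed for a block of $m_j$ consecutive slots, in increasing order of $b_j$.

We require the first $m$ observations of every channel to be busy. If $S_n$ counts the idle states in the first $n$ slots of block $j$, we also require

$$|S_n/n-b_j|\le h,\qquad |S_n/(m+n)-b_j|\le h\qquad(n_0\le n\le m_j).\tag{11}$$

Here $n_0$ is a sufficiently large constant.

By the ergodic theorem, channel $i$ satisfies (11) with probability at least $1/2$ from either preceding state. For $j\in J^+$, the same is true of the tilted chain (3) with $\ln z=I_j'(b_j)$. On (11), the ratio of the original to the tilted probability of a block is at least

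$$c\,r_j(z)^{m_j}z^{-S_{m_j}}\ge ce^{-m_jG_j}.$$

By independence and the Markov property, the states in the scheduled slots meet all requirements with probability at least $c\exp(-\sum_{j\in J^+}m_jG_j)$.

Fix such states. TS follows the first $Km$ slots of the schedule with constant probability. During block $j$, each other channel samples below $b_j-2h$ with probability at least $1-\delta$. This follows from Lemma 2 if that channel has had a block, and from the choice of $m$ otherwise. Channel $j$ samples above $b_j-2h$ with probability at least $c$ in the first $n_0$ slots of its block. Afterwards it does so with probability at least $1-\delta$, by (11) and Lemma 2.

The first phase therefore occurs with probability at least

$$c(1-\delta)^{K\bar m}\exp\Big(-\sum_{j\in J^+}m_jG_j\Big).\tag{12}$$

*Second phase.* We now follow TS to slot $T$, stopping early if $\theta_i(t)\le y$. Call a channel *locked* if it is in $J^+$, or if it is some $j\in J^-$ that has been sensed $m_j$ times in this phase. Call an unlocked channel in $J^-$ *resting* if it was sensed in the previous $l$ slots. A *failure* occurs if a locked or resting channel samples above $y$, or if a channel in $J^-$ is found idle before stopping.

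Until a failure or the stop, the following hold conditionally on the past samples and observed states.

- A locked channel exceeds $y$ with probability at most $(m+m_j+1)T^{-1-\epsilon}\le1/(2KT)$.
- A resting channel exceeds $y$ with probability at most $\delta$.
- If the current samples cause neither a failure nor the stop, and $j\in J^-$ is sensed, then $j$ is neither locked nor resting. Its last observation is more than $l$ slots old. Since actions use only observed states, it is busy with probability at least $e^{-G_j}$.

In each slot, give every locked channel the weight $(1-1/(2KT))^{-1}$ and every resting channel the weight $(1-\delta)^{-1}$. Give each sensing of $j\in J^-$ before stopping the weight $e^{G_j}$. The product of all weights so far, times the indicator of no failure, is then a submartingale starting at one.

Without a failure, each $j\in J^-$ is sensed at most $m_j$ times before stopping. The product is thus at most $2(1-\delta)^{-l\bar m}\exp(\sum_{j\in J^-}m_jG_j)$. Hence no failure occurs with conditional probability at least

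$$\tfrac12(1-\delta)^{l\bar m}\exp\Big(-\sum_{j\in J^-}m_jG_j\Big).\tag{13}$$

On $\mathcal G$, the second phase never stops early, because channel $i$ has at least $m_i$ observations. Also, a channel $k>i$ with $m_i$ observations samples below $y$ and is not sensed again. Multiplying (12) by (13) and subtracting $\mathbb P[\mathcal G^c]\le T^{-\beta}$ proves (10).

**Step 4: Claims (a)–(c).** For $y'\in(p_i,p_1)$, we have $n_i(T)\le H(T,y')+L(y')$. Steps 1 and 2, with $y'\uparrow p_1$, give the upper bound in (a).

For the lower bound, we use Lévy's extension of the Borel–Cantelli lemmas [15, Sec. 12.15]: almost surely, $\sum_tq_i(t)=\infty$ implies $n_i(T)\sim\sum_{t\le T}q_i(t)$.

Fix $y\in(p_1,1)$. Each channel either has an eventually constant posterior or satisfies $n_k\to\infty$ and $x_k\to p_k$. So, almost surely, the conditional probability that all channels other than $i$ sample below $y$ is bounded away from zero over time. If $n_i$ stayed bounded, $q_i(t)$ would also be bounded away from zero, contradicting Lévy's theorem. Thus $n_i\to\infty$ and $x_i\to p_i$.

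For $D>\gamma d(p_i\|y)$, Lemma 2 now gives $q_i(t)\ge c(\omega)e^{-Dn_i(t-1)}$ with a random $c(\omega)>0$. The sum $\sum_tq_i(t)$ diverges, since by the same theorem $n_i$ would otherwise stay bounded. Therefore $2n_i(T)\ge c(\omega)Te^{-Dn_i(T)}$ for large $T$, and $\liminf n_i(T)/\ln T\ge1/D$. Letting $y\downarrow p_1$ proves (a).

The lower bound in (b) follows from (10). For the upper bound, fix $0<\nu<A_i/\gamma$. By continuity, some $y=p_i+h<p_{i-1}$ has $A(y)>\gamma\nu$. On the event (6) with $\beta=\nu$, we have $n_i(T)\le C_0\ln T+1+L(y)$. Markov's inequality and (8) give $\mathbb P[n_i(T)\ge T/2]\le CT^{-\nu}$.

For (c), keep this $y$ and take $y'\in(y,p_1)$. Splitting the slots with $a_t=i$ by the value of $\theta_i(t)$ gives

$$n_i(T)\le H(T,y')+\min\{H(T,y),L(y')\}+\min\{T,L(y)\}.$$

By (9), the first term has mean at most $(1+o(1))\ln T/(\gamma d(p_i\|y'))$. The second is at most $Y+\min\{b\ln T,L(y')\}$, whose mean is $o(\ln T)$ by dominated convergence. For $\nu\le1$, the third has mean at most $T^{1-\nu}\mathbb E[L(y)^\nu]$.

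If $A_i>\gamma$, take $\nu=1$ and let $y'\uparrow p_1$. The matching lower bound follows from (a) and Fatou's lemma. If $A_i\le\gamma$, let $\nu\uparrow A_i/\gamma$. The matching lower bound follows from (b).

**Step 5: Claim (d).** Put $B_{kj}=\mathbb E\sum_{t\le T}q_k(t)(s_j(t)-p_j)$. Since $\mathbb Es_1(t)=p_1$,

$$T(p_1-\mathrm{STR})=R(T)+\sum_{k\ge2}(B_{k1}-B_{kk}).$$

We have $\mathbb E[s_j(t)-p_j\mid\mathcal F_{t-1}]=\lambda_j(s_j(t-1)-p_j)$. Shifting the summation index and applying Lemma 3 gives

$$(1-\lambda_j)|B_{kj}|\le2+\mathbb E\sum_{t<T}|q_k(t+1)-q_k(t)|\le2+C_\delta+\delta\,\mathbb E[n_k(T)].$$

As $\delta$ is arbitrary and $R(T)\to\infty$, each $B_{kj}$ with $k\ge2$ is $o(R(T))$. ∎

## V. Threshold and Remedies

### A. Threshold for Polynomial Regret

Although $\alpha$ is defined by an optimization, its comparison with one has a closed form.

*Theorem 2:* Let $\gamma=1$ in the model of Section III.

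(a) If $\rho_1^{01}>p_2$, then $R(T)\sim\sum_{k\ge2}\frac{p_1-p_k}{d(p_k\|p_1)}\ln T$.

(b) If $\rho_1^{01}=p_2$, then $R(T)=T^{o(1)}$.

(c) If $\rho_1^{01}<p_2$, then $R(T)=T^{1-\alpha+o(1)}$, where

$$0<\alpha\le\frac{\ln(1-\rho_1^{01})}{\ln(1-p_2)}<1.\tag{14}$$

*Proof of Theorem 2:* Note that $\rho_1^{01}=p_1(1-\lambda_1)$. If $\lambda_1\le0$, we are in case (a), and $\alpha>1$ by Lemma 1.

Let $\lambda_1>0$ and $y=\rho_1^{01}$. Since $\rho_1^{11}>y$, both row sums of $\rho_1\operatorname{diag}(1,z)$ are at most $1-y+yz$ for $z\le1$. Hence $r_1(z)\le1-y+yz$, and $I_1(x)\ge d(x\|y)$ for $x<y$. Equality holds at $x=0$, so $\alpha_1(\rho_1^{01})=1$.

By strict monotonicity, $\alpha-1$ has the sign of $\rho_1^{01}-p_2$. Now apply (7). Taking $x=0$ in (1) gives (14). ∎

Equivalently, the regret is polynomial exactly when $\lambda_1$ exceeds the relative gap $(p_1-p_2)/p_1$. The correlations of the other channels do not affect its exponent.

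### B. Change Detection

TSCD [1, Algorithm 1] runs TS with $\gamma=1$ and two tests, indexed by $j=1,2$. Test $j$ resets a channel if the means of the two halves of its latest $2w_j$ observations differ by more than $\delta_j$. Theorem 1 of [1] prescribes $\delta_j=\sqrt{\ln(2KT^2)/w_j}$.

*Corollary 1:* Split the horizon into a fixed number $V$ of equal segments. Suppose that the first segment follows Section III, with $\rho_1^{01}<p_2$ and memoryless channels $2,\dots,K$. With the thresholds above and $\min(w_1,w_2)/\ln T\to\infty$, the regret of TSCD is at least $T^{1-\alpha-o(1)}$.

*Proof:* Couple TSCD with TS until the first alarm. In the first segment, the observations of each channel $k\ge2$ are independent. By Hoeffding's inequality, test $j$ fires on a given window with probability at most $2e^{-w_j\delta_j^2}=1/(KT^2)$. So these channels cause an alarm in that segment with probability at most $2/T$.

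Apply (10) with $i=2$, horizon $T/V$ and small $\epsilon$. On that event, channel 1 has $O(\ln T)$ observations and cannot trigger either test. Since $\alpha<1$, the probability in (10) is much larger than $2/T$. On the event, and in the absence of an alarm, the regret is of order $T$. Let $\epsilon\to0$. ∎

For fixed $V$, changes of constant size and windows proportional to $T$, the bound of [1] is $O(\sqrt{T\ln T})$. Corollary 1 with $\alpha<1/2$ shows that this bound does not extend to the Markovian model.

### C. Posterior Tempering

A standard response to correlation is to scale the counts to the effective sample size, which means taking $\gamma_0=(1-\lambda_1)/(1+\lambda_1)$. Fix a best channel with $\lambda_1>0$. Call $\gamma\in(0,1]$ *safe* if $R(T)=O(\ln T)$ for every choice of the other channels allowed in Section III.

*Theorem 3:* The value $\gamma$ is safe if and only if

$$\gamma\le\gamma^*:=\inf_{0\le x<p_1}\frac{I_1(x)}{d(x\|p_1)}.$$

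Moreover:

(a) $\gamma^*\ge\sqrt{\rho_1^{01}\rho_1^{10}/(\rho_1^{00}\rho_1^{11})}$.

(b) $\gamma^*=\gamma_0$ if $p_1\le1/2$, and $\gamma^*<\gamma_0$ if $p_1>1/2$.

(c) For any prescribed $\lambda_1\in(0,1)$, $\gamma\in(0,1]$ and $\epsilon>0$, there is a two-channel instance with $R(T)\ge T^{1-\epsilon}$ for large $T$.

*Proof of Theorem 3:* As $y\uparrow p_1$, $\alpha_1(y)$ decreases strictly to $\gamma^*$. The characterization therefore follows from (7).

Both $I_1$ and $d(\cdot\|p_1)$ vanish at $p_1$ together with their first derivatives. By (2), the ratio of their second derivatives is $(1+4\kappa x(1-x))^{-1/2}$. This is at least $(1+\kappa)^{-1/2}$, and integrating twice gives (a).

By (4), the ratio equals $\gamma_0$ at $x=p_1$, so $\gamma^*\le\gamma_0$. If $p_1\le1/2$, the ratio is at least $\gamma_0$ throughout $(0,p_1)$. If $p_1>1/2$, it is below $\gamma_0$ throughout $(1-p_1,p_1)$. Integrating twice gives (b).

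Finally, $\rho_1^{00}\ge\lambda_1$, so $\alpha\le\ln\lambda_1/\ln(1-p_2)$. This tends to zero as $p_2<p_1$ approach one with $\lambda_1$ fixed. Together with (7), this proves (c). ∎

By (7), a safe $\gamma$ multiplies the Lai–Robbins constant by exactly $1/\gamma$. By (c), no choice of $\gamma$ based on the correlation alone is safe for all idle probabilities.

## VI. Numerical Examples

Table I evaluates the closed-form bounds for $p_1=0.8$ and $p_2=0.6$. No simulation is involved. The lower ends of the ranges come from (14), and the upper ends from $\alpha>\gamma^*$ and Theorem 3(a).

TABLE I. REGRET OF UNTEMPERED TS AND A SAFE TEMPERING

| $\lambda_1$ | Mean busy period of channel 1 | Regret exponent for $\gamma=1$ | A safe $\gamma$ |
|---|---|---|---|
| 0.2 | 1.56 slots | 0 (logarithmic regret) | 0.58 |
| 0.5 | 2.5 slots | between 0.44 and 0.73 | 0.27 |
| 0.875 | 10 slots | between 0.88 and 0.95 | 0.053 |
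| 0.9875 | 100 slots | between 0.98 and 0.995 | 0.005 |

In all four rows, Theorem 1(a) gives the same almost sure logarithmic growth for $\gamma=1$. The polynomial expectation comes from rare runs, so an average over a fixed number of long simulations can miss it.

## VII. Conclusions

We determined the regret exponent of Beta-Bernoulli TS for one SU on stationary two-state Markov channels. Without tempering, the logarithmic guarantee for memoryless channels survives when $\rho_1^{01}>p_2$ and fails polynomially when $\rho_1^{01}<p_2$. Tempering restores logarithmic regret against all competing channels exactly when $\gamma\le\gamma^*$.

The results are asymptotic for fixed channels. At the critical point, we obtain only the exponent zero and not the exact order. For TSCD we prove only a lower bound, which does not cover the short windows used in the simulations of [1]. The multi-SU scenario is not treated.
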